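# A Short Proof of the Approximation Theorem for Zero-Sum Stopping Games with Probability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum stochastic game with countably many states, finite action sets and nonnegative rewards, which ends when a player quits or the state enters a target set. The payoff is the probability that the total reward attains a threshold. Wen, Guo, Guo and Zheng (2026) showed how to approximate its value and equilibria by truncation. We give a short, self-contained proof of their results, with smaller constants. First, we obtain the value and a Nash equilibrium when the target is reached almost surely under all policies. Second, given a Lyapunov function $w$ and an initial distribution $\nu$ with $\nu(w)<\infty$, we treat truncation at level $n$ as an enlargement of the target set. One pathwise inequality then replaces the known errors $9\nu(w)/n$ for values and $18\nu(w)/n$ for equilibria by $\nu(w)/n$. Third, suppose also that, off the target, the running reward is positive and the sublevel sets of $w$ are finite. We show that their algorithm returns an $\epsilon$-Nash equilibrium within an explicit number of iterations, and that every accumulation point of its outputs as $\epsilon\to0$ is a Nash equilibrium. Finally, an example shows that the constant $1$ in the value bound is optimal.

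## 1. Introduction

In the stochastic games of Shapley (1953), the players care about an expected sum of rewards. Under a probability criterion, they care about the chance that this sum attains a prescribed level. It is natural to let them also end the play, as in the stopping games of Dynkin (1969).

Huang et al. (2017) proved the existence of the value and of optimal policies for the first-passage probability criterion without stopping. Bhabak et al. (2026) treated this criterion with stopping in a partially observable semi-Markov model, and Feng and Guo (2026) studied control and stopping under an expected discounted criterion. The work closest to ours is Wen et al. (2026), called WGGZ below. Their main theorem (Theorem 6.3) concerns value iteration on a finite truncation of a countable-state game. Under a Lyapunov condition with finite sublevel sets and a finite initial moment, it yields $\epsilon$-Nash equilibria whose accumulation points are exact equilibria. It rests on an existence theorem (their Theorem 4.1) and on truncation error bounds (their Theorem 5.4).

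WGGZ place the original and truncated games on different path spaces. They construct strategy maps in both directions, use composition identities for these maps, and pass between the games three times, with an error at each passage. For accumulation points, they first prove continuity of a finite-horizon payoff and then remove the horizon by a uniform tail estimate. We know of no other proof of these approximation results.

We prove all three theorems under their original hypotheses. The only outside results used are the construction of the law of the process, the minimax theorem for matrices, Fatou's lemma and dominated convergence.

First, we prove existence under almost sure absorption (Theorem 4.1). This part is the classical verification argument, also used by WGGZ, in condensed form. We claim no new idea here.

Second, under the Lyapunov condition, we truncate by enlarging the target set and changing nothing else. The two games then have the same strategies and the same probability measures, and their rewards can be compared path by path. Both error bounds follow at once, with constant $1$ in place of $9$ and $18$ (Theorem 5.2). The exit estimate used here is that of WGGZ. Ending a process when it leaves a truncation is the idea of the finite state projection for Markov chains (Munsky and Khammash, 2006; Kuntz et al., 2019).

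Third, we prove the main theorem (Theorem 6.1). The payoff and one minus the payoff are both sums of nonnegative continuous functions of the strategies, so the payoff is continuous. No auxiliary horizon or tail estimate is needed. This is the argument behind Scheffé's (1947) lemma. The passage from approximate to exact equilibria follows a familiar pattern (Fudenberg and Levine, 1986; Tidball and Altman, 1996). The number of iterations is bounded by induction on the remaining threshold, as in reward-bounded model checking (see Hahn and Hartmanns, 2016).

Section 2 sets up the game. Sections 3 and 4 contain the comparison and existence theorems. Section 5 proves the error bounds, Section 6 proves the main theorem, and Section 7 shows that the constant is optimal.

## 2. Game Model

We write $\vee$ and $\wedge$ for maximum and minimum, and put $\inf\emptyset=\infty$. The game is
$$\mathcal G=\{S,D,(A(i),B(i))_{i\in S},p,r,g^1,g^2,\lambda^*\}.$$
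Here $S$ is a countable state space and $D\subset S$ is the target set. The action sets $A(i)$ of player 1 and $B(i)$ of player 2 are finite and nonempty, and $p(\cdot|i,a,b)$ is the transition law. The running reward $r(i,a,b)$ is nonnegative, and positive for $i\in D^c$. The quitting rewards $g^1(i),g^2(i)$ are nonnegative, and the threshold is $\lambda^*>0$.

Let $\Lambda$ be the countable set of numbers obtained from $\lambda^*$ by finitely many subtractions of values of $r$. (The values of $r$ on $D$ never enter the payoff; taking them to be $0$ gives the threshold set of WGGZ.) The *position* at time $t$ is $x_t=(i_t,\lambda_t)\in S\times\Lambda$. After actions $a_t,b_t$, the state $i_{t+1}$ is drawn from $p(\cdot|i_t,a_t,b_t)$, and $\lambda_{t+1}=\lambda_t-r(i_t,a_t,b_t)$. There are countably many histories $h_t=(x_0,a_0,b_0,\dots,x_t)$.

A *strategy* of player $k$ is a pair $s^k=(\pi^k,\tau^k)$. The policy $\pi^k$ assigns an admissible mixed action $\pi^k(\cdot|h_t)$ to each history. The quitting time $\tau^k\in\{0,1,\dots,\infty\}$ is a stopping time, that is,
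$$d^k(h_t):=\mathbf 1_{\{\tau^k\le t\}}$$
is a function of $h_t$. The players randomize independently. For $s=(s^1,s^2)$, let $\mathbb P^s_x$ be the law of the infinite process started at $x$, and let $\mathbb P^s_\nu$ be its law when $i_0\sim\nu$ and $\lambda_0=\lambda^*$.

Put $\tau_D=\inf\{t:i_t\in D\}$. The game ends at time $\tau=\tau_D\wedge\tau^1\wedge\tau^2$. The *cause* of the ending is $\kappa=0$ if $\tau=\tau_D$, $\kappa=1$ if $\tau=\tau^1<\tau_D$, and $\kappa=2$ otherwise. With $g^0:=0$, the total reward is
$$X=\sum_{t<\tau}r(i_t,a_t,b_t)+g^\kappa(i_\tau).$$
Player 1 maximizes, and player 2 minimizes,
$$J_x(s)=\mathbb P^s_x(X\ge\lambda_0),\qquad\text{or}\qquad J_\nu(s)=\mathbb P^s_\nu(X\ge\lambda^*)=\sum_i\nu(i)J_{(i,\lambda^*)}(s).$$
Set $G^k(i,\lambda)=\mathbf 1_{\{g^k(i)\ge\lambda\}}$ for $k=0,1,2$. Then
$$\mathbf 1_{\{X\ge\lambda_0\}}=G^\kappa(x_\tau)\quad\text{on }\{\tau<\infty\}.\tag{1}$$

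**Definition 2.1.** If $\sup_{s^1}\inf_{s^2}J_\nu=\inf_{s^2}\sup_{s^1}J_\nu$, this number is the *value* $J^*_\nu$. A pair $(\bar s^1,\bar s^2)$ is an *$\epsilon$-Nash equilibrium* if
$$J_\nu(\bar s^1,s^2)\ge J^*_\nu-\epsilon\quad\text{and}\quad J_\nu(s^1,\bar s^2)\le J^*_\nu+\epsilon\qquad\text{for all }s^1,s^2.$$
For $\epsilon=0$ it is a *Nash equilibrium*.

We shall also write the payoff as a series. An *outcome* is a possible value $o=(h_t,k)$ of $(h_\tau,\kappa)$ with $\lambda_0=\lambda^*$. Thus $i_0,\dots,i_{t-1}\in D^c$, and $k=0$ exactly when $i_t\in D$. Its probability under $\mathbb P^s_\nu$ is
$$q_s(o)=c_k\,\nu(i_0)\prod_{l<t}\bigl(1-d^1(h_l)\bigr)\bigl(1-d^2(h_l)\bigr)\pi^1(a_l|h_l)\,\pi^2(b_l|h_l)\,p(i_{l+1}|i_l,a_l,b_l),\tag{2}$$
where $c_0=1$, $c_1=d^1(h_t)$ and $c_2=(1-d^1(h_t))d^2(h_t)$. If $\tau<\infty$ almost surely, these probabilities sum to $1$, and (1) gives
$$J_\nu(s)=\sum_{o=(h_t,k)}q_s(o)\,G^k(x_t),\qquad 1-J_\nu(s)=\sum_{o=(h_t,k)}q_s(o)\bigl(1-G^k(x_t)\bigr).\tag{3}$$

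## 3. Assumptions and a Comparison Theorem

Existence needs only absorption.

**Assumption 3.1.** $\mathbb P^s_x(\tau_D<\infty)=1$ for all $x$ and $s$.

The approximation results use the following *Lyapunov condition*: for some $w:S\to[1,\infty)$ and $\rho\in[0,1)$,
$$\sum_{j\in D^c}p(j|i,a,b)\,w(j)\le\rho\,w(i)\qquad(i\in D^c,\ a\in A(i),\ b\in B(i)).\tag{4}$$
Under (4), the process $W_t=w(i_t)\mathbf 1_{\{t<\tau_D\}}$ satisfies
$$\mathbb E[W_{t+1}\mid h_t]\le\rho W_t\tag{5}$$
for every strategy pair. Hence $\mathbb P^s_{(i,\lambda)}(\tau_D>t)\le\mathbb E W_t\le\rho^tw(i)$, and so (4) implies Assumption 3.1.

We use optional stopping in the following form. Let $M_t\ge0$ be a function of $h_t$, and let $\sigma$ be an almost surely finite stopping time. Then
$$\mathbb E[M_{t+1}\mid h_t]\le M_t\ \text{ on }\{t<\sigma\}\text{ for all }t\quad\Longrightarrow\quad\mathbb EM_\sigma\le\mathbb EM_0.\tag{6}$$
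Indeed, $\mathbb EM_{t\wedge\sigma}$ is nonincreasing in $t$, and Fatou's lemma applies.

Let $\mathcal U$ be the set of functions $u:S\times\Lambda\to[0,1]$ with $u\ge G^0$ everywhere and $u=G^0$ on $D\times\Lambda$. Note that $G^0(i,\lambda)=\mathbf 1_{\{\lambda\le0\}}$. For $u\in\mathcal U$, let $\mathcal Tu(i,\lambda)$ be the value of the matrix game
$$\Bigl[\ \sum_jp(j|i,a,b)\,u\bigl(j,\lambda-r(i,a,b)\bigr)\Bigr]_{a\in A(i),\,b\in B(i)}.\tag{7}$$
The Shapley operator is
$$\mathcal Lu=G^1\vee(G^2\wedge\mathcal Tu)\ \text{ on }D^c\times\Lambda,\qquad\mathcal Lu=G^0\ \text{ on }D\times\Lambda.\tag{8}$$
It maps $\mathcal U$ into itself because $G^1\ge G^0$.

**Definition 3.2.** A strategy $s^k_u$ *induced by* $u\in\mathcal U$ plays, at each position, a fixed optimal mixed action of player $k$ in (7). Its quitting time is
$$\tau^1_u=\inf\{t:\mathcal Lu(x_t)\le G^1(x_t)\}\quad\text{or}\quad\tau^2_u=\inf\{t:\mathcal Lu(x_t)\ge G^2(x_t)\},$$
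according as $k=1$ or $k=2$.

Such strategies exist by the minimax theorem, and their policies are stationary. Whatever the opponent does, $\mathbb E[u(x_{t+1})\mid h_t]$ is at least $\mathcal Tu(x_t)$ under $s^1_u$, and at most $\mathcal Tu(x_t)$ under $s^2_u$.

**Theorem 3.3 (Comparison).** *Let Assumption 3.1 hold and let $u\in\mathcal U$.*

*(a) If $u\ge\mathcal Lu$, then $J_x(s^1,s^2_u)\le u(x)$ for all $x$ and $s^1$.*

*(b) If $u\le\mathcal Lu$, then $J_x(s^1_u,s^2)\ge u(x)$ for all $x$ and $s^2$.*

*Proof.* (a) For $t<\tau$ we have $\mathcal Lu<G^2$ at $x_t$, so (8) forces $\mathcal Tu\le\mathcal Lu\le u$ there. Thus (6) applies to $M_t=u(x_t)$ and $\sigma=\tau$. At $x_\tau$ we have $G^\kappa\le\mathcal Lu\le u$, by (8) if $\kappa\in\{0,1\}$ and by the definition of $\tau^2_u$ if $\kappa=2$. By (1), $J_x\le\mathbb Eu(x_\tau)\le u(x)$.

(b) For $t<\tau_D\wedge\tau^1_u$ we have $\mathcal Lu>G^1$ at $x_t$, so $u\le\mathcal Lu=G^2\wedge\mathcal Tu$ there. Thus (6) applies to $M_t=1-u(x_t)$ and $\sigma=\tau$. The same inequality gives $u(x_\tau)\le G^\kappa(x_\tau)$ if $\kappa=2$. This bound also holds if $\kappa=0$, by (8), and if $\kappa=1$, by the definition of $\tau^1_u$. By (1), $J_x\ge\mathbb Eu(x_\tau)\ge u(x)$. ∎

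## 4. Existence of the Value and of an Equilibrium

The least element of $\mathcal U$ is $u^0_0=G^0$. The greatest element $u^1_0$ equals $1$ on $D^c\times\Lambda$. Put $u^0_m=\mathcal L^mu^0_0$ and $u^1_m=\mathcal L^mu^1_0$.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\nu$ be any initial distribution.*

*(a) The operator $\mathcal L$ has a unique fixed point $u_*$ in $\mathcal U$. Moreover, $u^0_m\uparrow u_*$ and $u^1_m\downarrow u_*$ pointwise.*

*(b) The value exists and equals $\sum_{i\in D^c}\nu(i)u_*(i,\lambda^*)$.*

*(c) Every pair induced by $u_*$ is a Nash equilibrium.*

*Proof.* Since $\mathcal L$ is monotone, $u^0_m$ increases and $u^1_m$ decreases. Also, $\mathcal L$ preserves pointwise limits: the entries of (7) converge by dominated convergence, and the value of a matrix game is $1$-Lipschitz for the maximum norm. Hence both limits are fixed points.

For any fixed point $u$, Theorem 3.3 gives
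$$J_x(s^1,s^2_u)\le u(x)\le J_x(s^1_u,s^2)\qquad\text{for all }x,s^1,s^2.$$
So $u(x)=\sup_{s^1}\inf_{s^2}J_x$, which proves uniqueness and (a). Averaging the display over $x=(i,\lambda^*)$ with weights $\nu(i)$ proves (b) and (c). ∎

## 5. Truncated Games and Error Bounds

In this section (4) is in force, and $\nu(w):=\sum_{i\in D^c}\nu(i)w(i)$.

### 5.1. The Truncated Game $\mathcal G_n$

For $n\ge1$, let $\mathcal G_n$ be the game $\mathcal G$ with its target set replaced by
$$D_n=D\cup\{i:w(i)>n\}.$$
The histories, the strategies and the measures $\mathbb P^s_\nu$ are unchanged. Since $\tau_{D_n}\le\tau_D$, Theorems 3.3 and 4.1 apply to $\mathcal G_n$. We mark its objects by a subscript $n$, as in $X_n$, $J_{n,\nu}$, $\mathcal L_n$ and $u^0_{n,m}$.

WGGZ use a formally different game $\widehat{\mathcal G}_n$. In it, the states of $D_n\setminus D$ are merged into one target state $i^*$, which receives their total mass under $p$ and under $\nu$. We check that this makes no difference.

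Call a history *interior* if $\lambda_0=\lambda^*$ and all its states lie in $D_n^c$. Say that two strategies of a player, each from either game, *agree* if their $\pi$ and $d$ coincide on interior histories. Every strategy of one game agrees with some strategy of the other: follow it while the history is interior, and afterwards play arbitrary actions and do not quit. The extension $\Psi(\hat s)$ used by WGGZ follows $\hat s$ until the state leaves $D_n^c\cup D$, so it agrees with $\hat s$.

**Lemma 5.1.** *In $\mathcal G_n$ and $\widehat{\mathcal G}_n$, strategy pairs that agree have the same payoff. Hence the two games have the same value, and agreement preserves $\epsilon$-Nash equilibria. The iterates of the two games, and their matrices (7), coincide at all common positions with $i\in D_n^c$.*

*Proof.* With target $D_n$, formula (2) evaluates strategies only at interior histories. A state of $D_n\setminus D$ occurs only as the last state $i_t$ of an outcome with $k=0$. It then enters (2) only through the last transition probability, or through $\nu(i_0)$ if $t=0$. Summing over these states therefore gives the outcome probabilities of $\widehat{\mathcal G}_n$, which again total $1$. As $G^0$ does not depend on the state, (3) gives equal payoffs. The claims about values and equilibria follow because every strategy agrees with one of the other game.

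Finally, every function in $\mathcal U_n$ equals $\mathbf 1_{\{\lambda\le0\}}$ at all merged states. So merging does not alter (7), and the last claim follows by induction on $m$. ∎

### 5.2. Comparison of $\mathcal G_n$ with $\mathcal G$

**Theorem 5.2.** *Assume (4) and $\nu(w)<\infty$, and let $n\ge1$. For every strategy pair $s$,*
$$J_{n,\nu}(s)\le J_\nu(s)\le J_{n,\nu}(s)+\frac{\nu(w)}n.\tag{9}$$
*Consequently:*

*(a) $0\le J^*_\nu-J^*_{n,\nu}\le\nu(w)/n$, and so $J^*_{n,\nu}\to J^*_\nu$.*

*(b) Every $\epsilon$-Nash equilibrium of $\mathcal G_n$ is an $(\epsilon+\nu(w)/n)$-Nash equilibrium of $\mathcal G$.*

*Proof.* Put $\sigma=\tau_{D_n}$. If a player quits before $\sigma$, then $X_n=X$. Otherwise $\sigma\le\tau$, and $X_n=\sum_{t<\sigma}r(i_t,a_t,b_t)\le X$ because all rewards are nonnegative. Moreover, $X_n=X$ whenever $\sigma=\tau_D$. Hence
$$0\le J_\nu(s)-J_{n,\nu}(s)\le\mathbb P^s_\nu(\sigma<\tau_D).$$
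On $\{\sigma<\tau_D\}$ we have $W_\sigma>n$. By (5) and (6),
$$n\,\mathbb P^s_\nu(\sigma<\tau_D)\le\mathbb EW_\sigma\le\mathbb EW_0=\nu(w).$$
This proves (9), and taking $\sup_{s^1}\inf_{s^2}$ gives (a).

For (b), let $(\bar s^1,\bar s^2)$ be an $\epsilon$-Nash equilibrium of $\mathcal G_n$, and put $\delta=\nu(w)/n$. By (9) and (a), for all $s^1,s^2$,
$$J_\nu(\bar s^1,s^2)\ge J^*_{n,\nu}-\epsilon\ge J^*_\nu-\epsilon-\delta,\qquad J_\nu(s^1,\bar s^2)\le J^*_{n,\nu}+\epsilon+\delta\le J^*_\nu+\epsilon+\delta.\qquad∎$$

**Remark 5.3.** By Lemma 5.1, part (a) holds for the value of $\widehat{\mathcal G}_n$, and part (b) applies to $\Psi(\hat s)$ for every $\epsilon$-Nash equilibrium $\hat s$ of $\widehat{\mathcal G}_n$. This is Theorem 5.4 of WGGZ, with both $9$ and $18$ replaced by $1$.

## 6. The Algorithm and Its Convergence

We now assume in addition that
$$D_n^c\text{ is finite for every }n.\tag{10}$$
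Let $r_{n,\min}>0$ be the least running reward at states of $D_n^c$, with $r_{n,\min}=\lambda^*$ if $D_n^c$ is empty. Let $E_n$ be the set of positions $(i,\lambda)$ such that $i\in D_n^c$ and $\lambda\ge0$ is obtained from $\lambda^*$ by zero or more subtractions of such rewards. At most $\lambda^*/r_{n,\min}$ subtractions are possible, so $E_n$ is finite.

One step from $E_n$ leads to $E_n$, to a state of $D_n$, or to a negative threshold. In the last two cases the value of every function in $\mathcal U_n$ is prescribed. So each iteration below solves finitely many matrix games.

**Algorithm 1** (WGGZ, with a smaller admissible truncation level). The input is $\epsilon>0$.

1. Choose an integer $n\ge1$ with $n\ge4\nu(w)/(3\epsilon)$.
2. Compute $u^0_{n,m}$ and $u^1_{n,m}$ on $E_n$ for $m=1,2,\dots$. Stop at the first $m$ with $u^1_{n,m}-u^0_{n,m}\le\epsilon/4$ on $E_n$.
3. In $\mathcal G_n$, take a strategy of player 1 induced by $u^0_{n,m}$ and a strategy of player 2 induced by $u^1_{n,m}$. Return any pair $s_\epsilon=(s^1_\epsilon,s^2_\epsilon)$ of $\mathcal G$ that agrees with them, together with
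$$v_\epsilon=\sum_{i\in D_n^c}\nu(i)\,u^0_{n,m}(i,\lambda^*).$$

WGGZ take $n\ge24\nu(w)/\epsilon$, work in $\widehat{\mathcal G}_n$, and extend the strategies by $\Psi$. By Lemma 5.1, every output of their algorithm is an output of this one.

Strategies carry the topology of WGGZ, who credit Fischer (2013) for the encoding of stopping times by indicators. A sequence of strategies converges when $\pi(\cdot|h)$ and $d(h)$ converge for every history $h$. There are countably many coordinates, so this topology is metrizable.

**Theorem 6.1 (Main theorem).** *Assume (4), (10) and $\nu(w)<\infty$. Then Algorithm 1 stops with $m\le\lceil\lambda^*/r_{n,\min}\rceil$, and the following hold.*

*(a) $0\le J^*_\nu-v_\epsilon\le\epsilon$.*

*(b) The pair $s_\epsilon$ is an $\epsilon$-Nash equilibrium of $\mathcal G$.*

*(c) If $\epsilon_j\to0$, then any sequence of outputs $(s_{\epsilon_j})$ has an accumulation point, and each of its accumulation points is a Nash equilibrium of $\mathcal G$.*

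Part (c) uses one more fact.

**Lemma 6.2.** *Under Assumption 3.1, $J_\nu$ is a continuous function of the strategy pair, for every $\nu$.*

*Proof.* Let $s_j\to s$. The product (2) is finite, so $q_{s_j}(o)\to q_s(o)$ for each outcome $o$. Fatou's lemma, applied to the two series in (3), gives
$$\liminf_jJ_\nu(s_j)\ge J_\nu(s)\qquad\text{and}\qquad\liminf_j\bigl(1-J_\nu(s_j)\bigr)\ge1-J_\nu(s).\qquad∎$$

*Proof of Theorem 6.1.* All functions in $\mathcal U_n$ coincide where $\lambda\le0$ or $i\in D_n$. For $i\in D_n^c$, the number $\mathcal L_nu(i,\lambda)$ depends on $u$ only at thresholds at most $\lambda-r_{n,\min}$. By induction, $u^0_{n,m}=u^1_{n,m}$ wherever $\lambda\le m\,r_{n,\min}$. This proves the bound on $m$.

(a), (b) By Theorem 4.1(a), $u^0_{n,m}\le\mathcal L_nu^0_{n,m}$ and $u^1_{n,m}\ge\mathcal L_nu^1_{n,m}$. Apply Theorem 3.3 in $\mathcal G_n$ and average over $\nu$. Since agreement preserves $J_{n,\nu}$, the stopping rule gives, for all $s^1,s^2$,
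$$J_{n,\nu}(s^1_\epsilon,s^2)\ge v_\epsilon,\qquad J_{n,\nu}(s^1,s^2_\epsilon)\le\sum_{i\in D_n^c}\nu(i)\,u^1_{n,m}(i,\lambda^*)\le v_\epsilon+\frac\epsilon4.\tag{11}$$
As $\nu(w)/n\le3\epsilon/4$, inequality (9) turns this into
$$J_\nu(s^1_\epsilon,s^2)\ge v_\epsilon,\qquad J_\nu(s^1,s^2_\epsilon)\le v_\epsilon+\epsilon.$$
Hence $v_\epsilon\le J^*_\nu\le v_\epsilon+\epsilon$, which is (a). Substituting these two bounds in the last display gives (b).

(c) Each of the countably many coordinates $\pi^k(\cdot|h)$ and $d^k(h)$ lies in a compact set, so all of them converge along a diagonal subsequence. The limit $d^k$ is $\{0,1\}$-valued and nondecreasing along every path. It therefore encodes the stopping time $\inf\{t:d^k(h_t)=1\}$, and an accumulation point exists.

Now let $(\bar s^1,\bar s^2)$ be the limit of any convergent subsequence, and fix $s^1,s^2$. By (b),
$$J_\nu(s^1_{\epsilon_j},s^2)\ge J^*_\nu-\epsilon_j,\qquad J_\nu(s^1,s^2_{\epsilon_j})\le J^*_\nu+\epsilon_j.$$
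Lemma 6.2 yields $J_\nu(\bar s^1,s^2)\ge J^*_\nu\ge J_\nu(s^1,\bar s^2)$. ∎

**Remark 6.3.** Theorem 6.1 contains Theorem 6.3 of WGGZ and adds the bound on $m$. In their queueing example, $\lambda^*=2$ and the least running reward is $0.45$. Our bound is then $m\le5$ for every $\epsilon$, which explains why the iteration counts in their Table 1 never exceed $5$.

## 7. An Example

We show that the constant $1$ in Theorem 5.2(a) cannot be replaced by a smaller absolute constant.

Fix $n\ge1$ and $\rho\in(0,1)$. Let $S=\{0,1,2\}$ and $D=\{0\}$, and give each player a single action. Take
$$p(2|1)=\rho^2/n,\qquad p(0|1)=1-\rho^2/n,\qquad p(0|2)=p(0|0)=1.$$
Let $r=1$ on $D^c$, $g^1=0$, $g^2=2$ and $\lambda^*=2$, and let $\nu$ be concentrated at state $1$. Condition (4) holds with $w(0)=w(1)=1$ and $w(2)=n/\rho$. Thus $\nu(w)=1$ and $D_n=\{0,2\}$.

If player 1 ends the game by quitting, then $X<2$. If player 2 alone does so, then $X\ge2$. So never quitting is optimal for both players, in $\mathcal G$ and in $\mathcal G_n$. In $\mathcal G$, the threshold is then attained exactly when state $2$ is visited. In $\mathcal G_n$, the play ends after one stage with reward $1$. Therefore
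$$J^*_\nu-J^*_{n,\nu}=\rho^2\,\frac{\nu(w)}n,$$
and $\rho$ may be taken arbitrarily close to $1$.
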